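# The Optimal Accuracy Exponent of Subsampled SQP Methods for Large Nondegenerate Finite Sums, with a Separate Budget for Each Derivative Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a smooth equality-constrained finite-sum problem with $N$ components can be solved when gradients, Hessians and higher derivatives of the components are rationed separately. The budgets are fixed multiples of $N$, $N$ is large, the constraints are regular, and approximate stationary points are uniformly nondegenerate. Apart from a discrete set of total budgets, the best stationarity residual that a randomized algorithm can guarantee is $\Theta(N^{-s/2})$, where the integer $s$ is given by explicit linear programs. This holds in every dimension $n$ between $\log N$ and $\exp(N^{1/5})$. In a large fixed dimension, the exponent is correct up to $O(1/n)$. The upper bound is attained by a subsampled sequential quadratic programming method that need not start near a solution. The lower bound holds for convex components that are well-conditioned polynomials near the solution. With $\beta$ passes over the data, of which a fixed amount $h$ may return Hessians, $s$ grows like $\beta^{\lfloor h\rfloor+1}$. Its growth is therefore superlinear exactly when $h\ge1$.

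## 1 Introduction

In this paper, we study the best possible use of subsampled derivatives for problems of the form

$$\min_{x\in\mathbb R^n}\ f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

where $f_i:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth, and the problem may be nonconvex. The constraints are known, and the cost lies in evaluating the components $f_i$.

Our starting point is the line search sequential quadratic programming (SQP) method of Berahas, Bollapragada and Shi [1], whose analysis joins global convergence to a local superlinear rate. For that rate, their gradient and Hessian samples must satisfy $\sum_k(N-|S_k^g|)/N<\infty$ and $|S^H_k|\to N$. Sample sizes are integers, so these conditions force full samples from some iteration onward. They also analyze a matrix-free variant, for which they obtain a linear rate, and they experiment with Hessian samples of 5%, 50% and 100% of the data.

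This raises three questions. Are full samples necessary for fast convergence? What is a partial Hessian sample worth? And, given a budget for each kind of derivative, what accuracy can the best method reach?

We answer these questions for nondegenerate problems as $N\to\infty$, for derivatives of all orders at once. The sequence of derivative orders requested from one component determines an integer, which we call its *level*. The attainable accuracy is governed by the lowest level shared by a positive fraction of the components.

### 1.1 Background and Related Work

**Subsampling and variance reduction.** Superlinear rates for subsampled Newton methods with growing samples are proved in [3, 4]. For equality constraints, a stochastic SQP method is developed in [2], and progressive sampling under a nondegeneracy assumption is analyzed in [5]. Variance reduction appears in [6], and versions based on component Hessians appear in [7, 8]. An incremental Newton method that stores a model of each component is given in [9]. For well-conditioned problems, $O(1+\log(1/\varepsilon)/\log N)$ passes suffice for accuracy $\varepsilon$ [10, 11], and [10] has a matching lower bound for a restricted class of first-order methods.

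**Reuse of derivatives.** Keeping a Jacobian for several steps goes back to Traub [12] and Shamanskii [13], and Brent [14] optimized the frequency of reuse. Maximal orders of stationary iterations are studied in [15]. Lazy Hessians [16] are a modern form of the idea. The product formula in Section 6 is the finite-sum counterpart of the classical order of these methods.

**Lower bounds.** Second-order and higher-order lower bounds for finite sums appear in [17, 18]. Matching or nearly matching bounds have recently been obtained for nonconvex sums [19, 24] and convex sums [20, 21]. Trade-offs between gradient and Hessian queries are studied in [22, 23]. These works describe the number of queries up to constant or logarithmic factors. For the problems considered here, any accuracy $N^{-a}$ with fixed $a>1/2$ costs $\Theta(N)$ queries, so the whole question concerns the constants in front of $N$. To our knowledge, the exact trade-off between these constants has not been determined before.

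Our lower bound uses the familiar fact that a Gaussian object remains Gaussian under adaptive linear measurements, as in [25, 26]. We apply it to symmetric tensors observed at mixed derivative orders.

### 1.2 Summary of Contributions

All statements are for fixed budgets, sufficiently large $N$, and the problem class of Section 2.

- We determine the optimal accuracy exponent for any budgets of higher derivatives and any total budget outside a discrete set (Theorem 2.4). The bounds match up to constants when $\log N\le n\le\exp(N^{1/5})$.
- We give an SQP method that attains this exponent. It uses neither proximity to a solution nor the problem constants (Theorem 4.4).
- We prove a lower bound for all adaptive randomized algorithms, with unlimited memory and computation, in every sufficiently large dimension (Theorem 5.4). It covers quasi-Newton, incremental and matrix-free methods.
- For gradients and Hessians, we express the answer through products of integers. Each completed pass of Hessians raises by one the degree with which the exponent grows in the total number of passes (Section 6).

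### 1.3 Paper Organization

Section 2 contains the assumptions, the oracle model and the main theorem. The method is presented in Section 3 and analyzed in Section 4. The lower bound is proved in Section 5. Section 6 completes the proof of the main theorem and derives its consequences. Section 7 concludes.

### 1.4 Notation

Vector norms are Euclidean. Matrices and derivatives $D^jf$ carry the induced operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We write $J(x)$ for the Jacobian of $c$ and $w=(x,y)$ for a primal-dual pair, and we set

$$F(w)=\begin{bmatrix}\nabla f(x)+J(x)^Ty\\ c(x)\end{bmatrix},\qquad M(w)=DF(w)=\begin{bmatrix}\nabla^2f(x)+\sum_l y_l\nabla^2c_l(x)&J(x)^T\\ J(x)&0\end{bmatrix}.$$

Accuracy is measured by the residual $\|F(w)\|$. Samples are drawn uniformly from $\{1,\dots,N\}$, with replacement and independently of the past.

## 2 General Assumptions and Preliminaries

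Fix an integer $r\ge2$, the highest derivative order available, and a constant $L\ge1$. Given a starting point $x_0$, let $\mathcal X=\{x:\|c(x)\|\le\|c(x_0)\|+1/L\}$.

**Assumption 2.1.** Each $f_i$ is $C^{r+1}$ and $c$ is $C^3$. On $\mathbb R^n$, we have $\|D^jf_i\|\le L$ for $2\le j\le r+1$, and $\|D^jc\|\le L$ for $j=2,3$.

**Assumption 2.2.** We have $m<n$ and $\|c(x_0)\|\le L$. For all $x\in\mathcal X$, we have $\|\nabla f_i(x)\|\le L$ and $f(x)\ge f(x_0)-L$, and the singular values of $J(x)$ lie in $[1/L,L]$.

**Assumption 2.3.** If $\|F(w)\|\le1/L$, then $M(w)$ is invertible and $\|M(w)^{-1}\|\le L$.

The set $\mathcal X$ need not be convex, so feasible sets such as spheres are allowed. Assumption 2.3 is a version of the strong Morse condition in [5]. It permits many stationary points, including saddle points.

**Oracle and budgets.** A *call of order* $j\in\{1,\dots,r\}$ specifies an index $i$, a point $x$ and a vector $v$. It returns

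$$f_i(x),\ Df_i(x),\ \dots,\ D^jf_i(x),\quad\text{and}\quad\nabla^2f_i(x)v.$$

Thus a Hessian-vector product counts as a first-order call. An algorithm knows $c$ and $x_0$, makes calls adaptively and possibly at random, and outputs a pair $w$.

Let $\beta>0$ and $h=(h_2,\dots,h_r)\ge0$. An algorithm has *budget* $(\beta,h)$ if, whatever answers it receives, it makes at most $\beta N$ calls, of which at most $h_jN$ have order $j$ or higher. Let $\mathcal E_{N,n}(\beta,h)$ be the infimum of those $\varepsilon$ for which some algorithm with this budget achieves $\|F(w)\|\le\varepsilon$ with probability at least $1/2$ on every problem satisfying Assumptions 2.1–2.3.

**Schedules and levels.** A *schedule* is a possibly empty word $\omega=(\omega_1,\dots,\omega_p)$ with letters in $\{1,\dots,r\}$. It lists the orders of the successive calls to one component. We write $|\omega|=p$, and $|\omega|_j$ for the number of letters that are at least $j$.

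For $1\le k\le p+1$, let $\pi_j(k)$ be the largest $k'<k$ with $\omega_{k'}\ge j$, or $0$ if there is none. Define

$$\ell_0=0,\qquad \ell_k=1+\sum_{j=1}^r\ell_{\pi_j(k)}\quad(1\le k\le p+1).\tag{2.1}$$

The *level* of $\omega$ is $\ell(\omega)=\ell_{p+1}$. Informally, the $k$th call is made at distance $N^{-\ell_k/2}$ from the solution. The model error of a component is a product of one such distance for each derivative order, and averaging over the components contributes one more factor $N^{-1/2}$.

Since $\pi_1(k)=k-1$, the sequence $\ell_k$ is strictly increasing, and

$$p+1\le\ell(\omega)\le1+r+\dots+r^p.\tag{2.2}$$

The two bounds are attained by $(1,\dots,1)$ and $(r,\dots,r)$. For each integer $s\ge1$, define

$$\beta_s(h)=\min_\mu\Big\{\sum_\omega\mu_\omega|\omega|\ :\ \sum_\omega\mu_\omega|\omega|_j\le h_j,\ \ j=2,\dots,r\Big\},\tag{2.3}$$

where $\mu$ ranges over finitely supported probability distributions on schedules of level at least $s$.

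By (2.2), a schedule with more than $s-1$ letters can be cut to its first $s-1$ letters. Hence (2.3) is a finite linear program. It is feasible, because the schedule of $s-1$ ones is admissible. Moreover $0=\beta_1(h)\le\beta_2(h)\le\cdots$, and $\beta_s(h)\to\infty$ by (2.2). Every $\beta>0$ other than these thresholds therefore lies in exactly one interval $(\beta_s(h),\beta_{s+1}(h))$.

**Theorem 2.4.** *Let $L\ge L_0(r)$, where $L_0(r)$ depends only on $r$, and suppose that $\beta_s(h)<\beta<\beta_{s+1}(h)$. There are positive constants $C_1,C_2,N_0$, depending only on $(r,L,\beta,h)$, such that for $N\ge N_0$ and $16s^2+20\le n\le\exp(N^{1/5})$,*

$$C_1\,N^{-s/2-s(4s^2+5)/n}\ \le\ \mathcal E_{N,n}(\beta,h)\ \le\ C_2\,N^{-s/2}.$$

*In particular, $\mathcal E_{N,n}(\beta,h)=\Theta(N^{-s/2})$ uniformly for $\log N\le n\le\exp(N^{1/5})$.*

Some dependence on the dimension is unavoidable, because $n$ first-order calls reveal a whole Hessian.

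## 3 A Scheduled Subsampled SQP Method

In this section, we present the method that attains the upper bound. Its global phase is a constant step size version of the stochastic SQP method of [2]. Its local phase keeps a polynomial model $P_i$ of each component, refreshes it according to a schedule, and uses it as a control variate as in [6–8].

**Algorithm 1 (Scheduled Subsampled SQP)**

*Require:* $x_0$; an integer $s\ge1$; $\delta>0$; schedules $\omega^1,\dots,\omega^N$ of level at least $s$. Set $\eta=N^{-1/10}$ and $b=\lfloor\delta N/(10s)\rfloor$.

1. Set $x\gets x_0$. Repeat the following at most $\lceil N^{1/3}\rceil$ times.
   - Let $\bar g$ be the average of $\nabla f_i(x)$ over a sample of size $\lceil N^{3/5}\rceil$, and solve
   $$d+J(x)^Ty=-\bar g,\qquad J(x)d=-c(x).\tag{3.1}$$
   - If $\|d\|\le\eta$, leave the loop. Otherwise set $x\gets x+\eta d$.
2. Set $w\gets\bar w:=(x,y)$. Let $\bar M$ be $M(\bar w)$ with $\nabla^2f(x)$ replaced by an average over a sample of size $\lceil N^{1/2}\rceil$. Set $P_i\gets0$ for all $i$.
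3. For stages $\nu=0,\dots,s-1$:
   - **(a)** For every $i$ and $1\le k\le|\omega^i|$ with $\ell_k(\omega^i)=\nu$, call component $i$ at the current $x$ with order $j=\omega^i_k$. Add to $P_i$ the Taylor polynomial of degree $j$ of $f_i-P_i$ at $x$.
   - **(b)** Repeat five times. Draw a sample $S$ of size $b$ and set
   $$\bar g=\frac1N\sum_{i=1}^N\nabla P_i(x)+\frac1b\sum_{i\in S}\big(\nabla f_i(x)-\nabla P_i(x)\big).\tag{3.2}$$
   Let $\bar F$ be $F(w)$ with $\nabla f(x)$ replaced by $\bar g$. Apply $\lceil1/\eta\rceil$ MINRES iterations, starting from zero, to $\bar M\Delta=-\bar F$. Set $w\gets w+\Delta$.
4. Return $w$.

**Remark 3.1.** We comment on three features of Algorithm 1.

- **Models.** A call of order $j$ corrects the derivatives of $P_i$ up to order $j$ and keeps the higher ones. This is a multivariate form of Abel–Goncharov interpolation [27].
- **Linear systems.** As in [1], the matrix $\bar M$ is accessed only through products, each of which costs $\lceil N^{1/2}\rceil$ first-order calls. Calls of higher order occur only in Step 3(a).
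- **Unequal treatment.** Different components may follow different schedules. This is how the method benefits from a fractional Hessian budget.

## 4 Convergence Analysis of the Scheduled Subsampled SQP Method

Throughout this section, Assumptions 2.1–2.3 hold, $n\le\exp(N^{1/5})$, and $N$ is sufficiently large. Constants never depend on $N$, $n$, $m$ or the particular problem. We begin with the global phase.

**Lemma 4.1.** *With probability $1-o(1)$, Steps 1 and 2 produce $\bar w=(\bar x,\bar y)$ and $\bar M$ such that*

$$\|F(\bar w)\|\le(L+2)\eta,\quad\|\bar y\|=O(1),\quad\|\bar M-M(\bar w)\|\le\eta,\quad\|\bar M^{-1}\|\le2L,\quad\|\bar M\|=O(1).$$

*Proof.* For $x\in\mathcal X$, we have $\|\bar g\|\le L$ and $\|c(x)\|\le2L$. By Assumption 2.2, the solution of (3.1) then satisfies $\|d\|,\|y\|\le K$ for a constant $K=K(L)$. Taylor's theorem gives

$$\|c(x+\eta d)\|\le(1-\eta)\|c(x)\|+\tfrac L2\eta^2\|d\|^2.\tag{4.1}$$

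Hence the iterates stay in $\mathcal X$ once $L\eta K^2/2\le1/L$.

By Chebyshev's inequality, each estimate violates $\|\bar g-\nabla f(x)\|\le\eta/2$ with conditional probability at most $4L^2N^{-2/5}$. So, with probability $1-O(N^{-1/15})$, no estimate violates it. We work on this event.

Let $\Phi=f+K\|c\|$. By (3.1), $\bar g^Td=-\|d\|^2+y^Tc(x)$. If $\|d\|>\eta$, this identity and (4.1) give

$$\Phi(x+\eta d)-\Phi(x)\le-\eta\|d\|^2+\tfrac12\eta^2\|d\|+\tfrac L2(1+K)\eta^2\|d\|^2\le-\tfrac14\eta^3.$$

Since $\Phi(x_0)-\inf_{\mathcal X}\Phi\le(1+K)L$, the test $\|d\|\le\eta$ succeeds within $O(N^{3/10})$ iterations, before the iteration limit is reached. At that point, (3.1) yields $\|F(\bar w)\|\le\eta+\eta/2+L\eta$. Assumption 2.3 now gives $\|M(\bar w)^{-1}\|\le L$.

The matrix Hoeffding inequality [28, Theorem 1.3] implies that an average of $k$ independent centered symmetric $n\times n$ matrices of norm at most $2L$ has norm above $\eta$ with probability at most $2n\exp(-k\eta^2/(32L^2))$. Here $k\eta^2\ge N^{3/10}$, so this probability tends to zero. The bounds on $\bar M$ follow. ∎

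The next lemma explains the sum in (2.1).

**Lemma 4.2.** *Suppose that $P_i$ has been updated at least once, and let $q$ be the highest order used. For $j\le q$, let $z_j$ be the point of the latest update of order at least $j$. If $\|x-z_j\|\le\rho_j$ with $\rho_1\le\dots\le\rho_q$, then*

$$\|\nabla f_i(x)-\nabla P_i(x)\|\le L\prod_{j=1}^q(2\rho_j).$$

*Proof.* Let $E=f_i-P_i$. Since $\deg P_i\le q$, we have $\|D^{q+1}E\|\le L$ everywhere. The update at $z_j$ makes $D^jE(z_j)=0$. Later updates add polynomials of degree less than $j$, so this equality persists.

Let $B_j$ be the closed ball with center $x$ and radius $\rho_j$, and let $B_{q+1}=\mathbb R^n$. Since $z_j\in B_j\subseteq B_{j+1}$,

$$\sup_{B_j}\|D^jE\|\le2\rho_j\sup_{B_{j+1}}\|D^{j+1}E\|.$$

Combining these inequalities for $j=1,\dots,q$ proves the claim. ∎

**Lemma 4.3.** *Suppose that the conclusions of Lemma 4.1 hold. In one repetition of Step 3(b), let $e=\|\bar g-\nabla f(x)\|$, and suppose that $\|w-\bar w\|$, $\|F(w)\|$ and $e$ are $O(\eta)$. Then*

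$$\|\Delta\|\le4L(\|F(w)\|+e),\qquad\|F(w+\Delta)\|\le O(\eta)\|F(w)\|+2e.$$

*Proof.* For a nonsingular symmetric matrix with condition number $\kappa$, the relative residual after $t\ge2$ MINRES iterations is at most $2((\kappa-1)/(\kappa+1))^{\lfloor t/2\rfloor}$ [29, Section 3.1]. Here $\kappa=O(1)$, so $\|\bar M\Delta+\bar F\|\le\eta\|\bar F\|$. This gives the bound on $\Delta$.

The map $M$ is $O(1)$-Lipschitz on the unit ball around $\bar w$. Hence $\|M(w+t\Delta)-\bar M\|=O(\eta)$ for $t\in[0,1]$. The second bound follows from

$$F(w+\Delta)=(F(w)-\bar F)+(\bar F+\bar M\Delta)+\int_0^1\big(M(w+t\Delta)-\bar M\big)\Delta\,dt.\qquad∎$$

We now prove the upper bound.

**Theorem 4.4.** *Suppose that Assumptions 2.1–2.3 hold, $n\le\exp(N^{1/5})$, $\beta>\beta_s(h)$ and $\epsilon\in(0,1)$. There are constants $C$ and $N_0$, depending only on $(r,L,s,\beta,h,\epsilon)$, with the following property. For $N\ge N_0$, the schedules can be chosen, independently of the problem, so that Algorithm 1 with $\delta=\beta-\beta_s(h)$ has budget $(\beta,h)$ and returns $w$ with $\|F(w)\|\le CN^{-s/2}$ with probability at least $1-\epsilon$.*

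*Proof.* **Budget.** Let $\mu$ solve (2.3). Assign each schedule $\omega$ to $\lfloor\mu_\omega N\rfloor$ components, and assign the schedule of $s-1$ ones to the $O(1)$ remaining components. Step 3(a) then respects the budgets $h_j$ and makes at most $\beta_s(h)N+O(1)$ calls.

All other calls have order one. Step 1 makes $O(N^{14/15})$ of them, MINRES makes $O(N^{3/5})$, and the samples in (3.2) require at most $\delta N/2$. The total is at most $\beta N$ for large $N$.

**Accuracy.** We work on the event of Lemma 4.1. Let $\varepsilon_0=\eta$, and let $\varepsilon_\nu=N^{-\nu/2}$ for $\nu\ge1$. We show by induction over the $5s$ steps that all residuals and step lengths in stage $\nu$ are $O(\varepsilon_\nu)$, and that the stage ends with residual $O(\varepsilon_{\nu+1})$. The constants may grow from one step to the next, which is harmless because the number of steps is fixed. Lemma 4.1 starts the induction.

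Consider a step of stage $\nu$ taken from $w=(x,y)$. By the induction hypothesis, $\|w-\bar w\|=O(\eta)$ and $\|F(w)\|=O(\varepsilon_\nu)$. In particular, $x\in\mathcal X$. For $1\le\nu'\le\nu$, the point $x$ is within $O(N^{-\nu'/2})$ of the first point of stage $\nu'$. We claim that

$$\|\nabla f_i(x)-\nabla P_i(x)\|=O(N^{-\nu/2})\quad\text{for every }i.\tag{4.2}$$

For $\nu=0$, we have $P_i=0$, and (4.2) follows from Assumption 2.2. For $\nu\ge1$, we have $\ell_1=1\le\nu<s\le\ell(\omega^i)$. So there is a $k$ with $2\le k\le|\omega^i|+1$ and $\ell_{k-1}\le\nu<\ell_k$, and $P_i$ has been updated exactly $k-1$ times. Its latest update of order at least $j$, if there is one, took place at the first point of stage $\ell_{\pi_j(k)}$. These stage numbers are nonincreasing in $j$. By Lemma 4.2 and (2.1), the left side of (4.2) is

$$O\big(N^{-\frac12\sum_j\ell_{\pi_j(k)}}\big)=O\big(N^{-(\ell_k-1)/2}\big)=O(N^{-\nu/2}).$$

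Conditionally on the past, the estimate (3.2) is unbiased, and by (4.2) its mean square error is $O(N^{-\nu}/b)$. With conditional probability at least $1-\epsilon/(10s)$, its error is therefore $O(\varepsilon_{\nu+1})$. In that case, Lemma 4.3 gives $\|\Delta\|=O(\varepsilon_\nu)$ and

$$\|F(w+\Delta)\|=O\big(\eta\|F(w)\|+\varepsilon_{\nu+1}\big).$$

Since $\eta^5=N^{-1/2}$, five such steps reduce the residual to $O(\varepsilon_{\nu+1})$. This completes the induction. The total failure probability is at most $\epsilon/2+o(1)$. ∎

## 5 Lower Bounds for Arbitrary Methods

In this section, we show that no algorithm can improve on (2.1). We first construct a random problem. We then derive an inequality that links the accuracies of successive calls, and finally we solve this inequality.

### 5.1 A Random Problem

Let $\mathbb S$ be the space of symmetric tensors of order $r+1$ on $\mathbb R^n$, with the Frobenius inner product. Let $A_1,\dots,A_N$ be independent standard Gaussian elements of $\mathbb S$, and set

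$$\varphi_i(x)=n^{-1/2}\langle A_i,x^{\otimes(r+1)}\rangle.$$

Fix a smooth function $\Psi$ on $[0,\infty)$ with $\Psi(t)=t^2/2$ on $[0,3]$, whose derivative is nondecreasing and is constant on $[4,\infty)$. Let $\chi(x)$ be a fixed smooth function of $\|x\|$ that equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$. For a unit vector $u$, define

$$f_i(x)=\Psi(\|x\|)+\lambda\chi(x)\varphi_i(x),\qquad c(x)=u^Tx-1,\qquad x_0=u.\tag{5.1}$$

Here $\lambda=\lambda_0N^{-1/n}$, and $\lambda_0\in(0,1]$ is a small constant that depends only on $r$. We write $\Pi=I-uu^T$.

**Lemma 5.1.** *With probability at least $1-1/N$, the following hold. Problem (5.1) has convex components and satisfies Assumptions 2.1–2.3 for every $L\ge L_0(r)$. It has a solution $x^*$ with $1\le\|x^*\|<2$. Moreover,*

$$\|\Pi\nabla f(x)\|\le2\|x-x^*\|\quad\text{for }\|x\|\le2,\tag{5.2}$$

$$\|F(x,y)\|\ge\min\{\tfrac14,\tfrac13\|x-x^*\|\}\quad\text{for all }(x,y).\tag{5.3}$$

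*Proof.* The unit sphere has a $1/(2r+2)$-net with at most $(4r+5)^n$ points. The operator norm of $A_i$ is at most twice its largest absolute value on $(r+1)$-tuples of net points. Each such value is Gaussian with variance at most one. By a union bound, with probability at least $1-1/N$,

$$n^{-1/2}\|A_i\|\le C_r\sqrt{1+(\log N)/n}\le C_rN^{1/n}\quad\text{for all }i.$$

The derivatives of orders $1,\dots,r+1$ of $\chi$ and $\Psi(\|\cdot\|)$ are bounded independently of $n$. Indeed, these functions are radial, so each directional derivative can be computed in a two-dimensional subspace. We can therefore choose $\lambda_0$ so that $\lambda\chi\varphi_i$ and its derivatives up to order $r+1$ are bounded by $1/4$. Convexity and Assumptions 2.1 and 2.2 follow.

Suppose that $\|F(x,y)\|\le1/4$. Then $|u^Tx|\le5/4$ and $\|\Pi\nabla f(x)\|\le1/4$. If $\|x\|\ge2$, we would have $\|\Pi\nabla f(x)\|\ge2\sqrt{1-25/64}-1/4>1$. Hence $\|x\|<2$, and there $\|\nabla^2f(x)-I\|\le1/4$.

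With $I$ in place of $\nabla^2f(x)$, the matrix $M$ has eigenvalues $1$ and $(1\pm\sqrt5)/2$. Thus $\|M(x,y)^{-1}\|\le3$, which gives Assumption 2.3 for $L\ge4$. A solution $x^*$ exists because $f$ is coercive. It satisfies $\|x^*\|<2$ by the preceding argument, and $\|x^*\|\ge u^Tx^*=1$.

Finally, $\Pi\nabla f(x^*)=0$, so for $\|x\|\le2$,

$$\|\Pi\nabla f(x)-\Pi(x-x^*)\|\le\tfrac14\|x-x^*\|.$$

This proves (5.2). Together with $u^T(x-x^*)=c(x)$, it gives $\frac34\|x-x^*\|\le2\|F(x,y)\|$ whenever $\|F(x,y)\|\le1/4$. This proves (5.3). ∎

### 5.2 What the Calls Reveal

For a subspace $V\subseteq\mathbb R^n$ and $1\le j\le r$, let $U(V,j)\subseteq\mathbb S$ be the span of the symmetrized products $\operatorname{sym}(v_1\otimes\dots\otimes v_{r+1})$ that have at least $r+1-j$ factors in $V$. Note that $U(\{0\},j)=\{0\}$.

If $x,v\in V$, then the answer to a call $(i,x,v)$ of order $j$ is determined by the projection of $A_i$ onto $U(V,j)$. Indeed, $D^l\varphi_i(x)$ for $l\le j$ contracts $A_i$ with $r+1-l$ copies of $x$, and $\nabla^2\varphi_i(x)v$ contracts it with $r$ vectors of $V$. The product rule then gives the answer for $f_i$.

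The next lemma measures what remains hidden. It is the counterpart of Lemma 4.2.

**Lemma 5.2.** *Let $V^1\supseteq\dots\supseteq V^r$ be subspaces of $\mathbb R^n$, and let $Q$ be the orthogonal projector of $\mathbb S$ onto the orthogonal complement of $\sum_jU(V^j,j)$. For $x,z\in\mathbb R^n$, let $z'$ be the component of $z$ orthogonal to $V^1+\operatorname{span}\{x\}$. Then*

$$\|Q\operatorname{sym}(x^{\otimes r}\otimes z)\|_F^2\ge\frac{\|z'\|^2}{r+1}\prod_{j=1}^r\operatorname{dist}(x,V^j)^2.$$

*Proof.* We may assume that $z'\ne0$. Choose an orthonormal basis of $\mathbb R^n$ that contains a basis of each $V^j$ and contains $z'/\|z'\|$. Give the latter vector the index $a_0$. In this basis, $Q$ sets an entry to zero exactly when, for some $j$, at least $r+1-j$ of its indices belong to $V^j$.

Take indices $a_1,\dots,a_r$, all different from $a_0$, with $a_j$ not belonging to $V^j$. Insert $a_0$ into $(a_1,\dots,a_r)$ at any of the $r+1$ positions. For every $j$, the $j+1$ indices $a_0,a_1,\dots,a_j$ lie outside $V^j$, so $Q$ keeps this entry. Since $x_{a_0}=0$, its value is $\|z'\|x_{a_1}\cdots x_{a_r}/(r+1)$.

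Different choices give different index tuples. Summing the squares of these entries proves the inequality. ∎

Now run an algorithm on (5.1). Its calls are $(i_t,x_t,v_t)$ for $t=1,\dots,T$, where $T\le\beta N$ may be random. Define

$$V_t=\operatorname{span}\{x_\tau,v_\tau:\ \tau\le t,\ i_\tau=i_t\}\qquad(1\le t\le T).$$

Thus $V_t$ involves only the calls to one component. Let $V_0=\{0\}$, and let $V_{T+1}$ be the span of the primal output. Set

$$e_t=\operatorname{dist}(x^*,V_t),$$

so that $e_0\ge1$. Let $\tau_j(i,t)$ be the time of the last call before $t$ to component $i$ with order at least $j$, or $0$ if there is none.

Fix $s\ge1$. We call a time $t$ *early* if $t=T+1$ or if call $t$ is among the first $s$ calls to its component. Let $\mathcal I_t$ be the set of components that were called at most $s$ times before $t$.

**Lemma 5.3.** *Let $n\ge16s^2+20$ and $\kappa=\frac{\lambda_0}8N^{-(4s^2+5)/n}$. With probability $1-O(1/N)$, the conclusions of Lemma 5.1 hold, and every early time $t$ satisfies*

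$$\hat e_t\ \ge\ \frac\kappa N\Big(\sum_{i\in\mathcal I_t}\prod_{j=1}^r\big(e_{\tau_j(i,t)}-\hat e_t\big)_+^2\Big)^{1/2},\qquad\text{where }\hat e_t=e_t+N^{-s}.\tag{5.4}$$

*The constant in $O(1/N)$ depends only on $s$ and $\beta$.*

*Proof.* **Conditional law.** At a call $\tau$ of order $j$, we reveal the whole projection of $A_{i_\tau}$ onto $U(V_\tau,j)$. Let $\mathcal F_t$ be generated by the random seed and by everything revealed before time $t$. It determines $V_t$, $\mathcal I_t$, the times $\tau_j(i,t)$, and whether $t$ is early.

The subspace of $\mathbb S$ revealed for component $i$ is $\sum_jU(V_{\tau_j(i,t)},j)$. Let $Q_i$ project onto its orthogonal complement. Conditionally on $\mathcal F_t$, the tensors $Q_iA_i$ are independent standard Gaussians on the ranges of the $Q_i$. This follows by induction on $t$, because each new subspace is determined by the past, and a standard Gaussian has independent components on orthogonal subspaces.

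**One point.** Let $x$ be $\mathcal F_t$-measurable with $\|x\|\le2$, and put

$$\sigma_i(x)=\prod_{j=1}^r\operatorname{dist}(x,V_{\tau_j(i,t)}),\qquad\sigma(x)^2=\frac1{N^2}\sum_{i\in\mathcal I_t}\sigma_i(x)^2.$$

Let $\theta=\frac14N^{-(4s^2+4)/n}$. We claim that

$$\mathbb P\big[\,\|\Pi\nabla f(x)\|<\theta\lambda\sigma(x)\ \big|\ \mathcal F_t\big]\le N^{-2s^2-2}.\tag{5.5}$$

We may assume that $\sigma(x)>0$. The vector $\nabla f(x)=x+\frac\lambda N\sum_i\nabla\varphi_i(x)$ is conditionally Gaussian, and

$$z^T\nabla\varphi_i(x)=(r+1)n^{-1/2}\langle A_i,\operatorname{sym}(x^{\otimes r}\otimes z)\rangle.$$

For $i\in\mathcal I_t$, let $R_i$ be the orthogonal projector onto $V_{\tau_1(i,t)}+\operatorname{span}\{x\}$. Its rank is at most $2s+1$. By Lemma 5.2 and independence, the conditional covariance of $\nabla f(x)$ is at least

$$\frac{\lambda^2}{nN^2}\sum_{i\in\mathcal I_t}\sigma_i(x)^2(I-R_i)=\frac{\lambda^2\sigma(x)^2}n(I-\bar R),$$

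where $\bar R$ is a convex combination of the $R_i$.

The matrix $\bar R$ is positive semidefinite with trace at most $2s+1$, so at most $4s+2$ of its eigenvalues exceed $1/2$. Hence there is a subspace $Z\perp u$ of dimension $k\ge n-4s-3\ge n/2$ on which the covariance is at least $\varsigma^2I$, where $\varsigma^2=\lambda^2\sigma(x)^2/(2n)$.

The projection of $\nabla f(x)$ onto $Z$ has density at most $(2\pi\varsigma^2)^{-k/2}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi\mathrm e/k)^{k/2}$. The probability in (5.5) is therefore at most

$$(2\mathrm e\,n\theta^2/k)^{k/2}\le(4\theta)^k\le(4\theta)^{n/2}=N^{-2s^2-2}.$$

**All early times.** If $t$ is early, then $\dim V_t\le2s$. The ball of radius $2$ in $V_t$ has an $\mathcal F_t$-measurable $N^{-s}$-net with at most $(5N^s)^{2s}$ points. Apply (5.5) to each net point and each of the at most $\beta N+1$ times. With probability $1-O(1/N)$, all these points satisfy $\|\Pi\nabla f(x)\|\ge\theta\lambda\sigma(x)$.

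Intersect this event with that of Lemma 5.1. The projection of $x^*$ onto $V_t$ has norm less than $2$, so some net point $x$ satisfies $\|x-x^*\|\le\hat e_t$. For this point, (5.2) gives $2\hat e_t\ge\theta\lambda\sigma(x)$. Also, $\operatorname{dist}(x,V_\tau)\ge(e_\tau-\hat e_t)_+$ for every $\tau$. Since $\kappa=\theta\lambda/2$, we obtain (5.4). ∎

### 5.3 From Schedules to Accuracy

Each run of an algorithm gives every component a schedule, namely the list of orders with which it was called. These schedules may depend on the answers in any way.

**Theorem 5.4.** *Fix $s\ge1$, $\beta>0$, $\gamma\in(0,1]$ and $L\ge L_0(r)$, and let $n\ge16s^2+20$. Consider an algorithm that, in every run, makes at most $\beta N$ calls and leaves at least $\gamma N$ components with schedules of level at most $s$. For $N\ge N_0$, there is a problem satisfying Assumptions 2.1–2.3, with convex components and one linear constraint, on which the output satisfies*

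$$\|F(w)\|\ge C\,N^{-s/2-s(4s^2+5)/n}$$

*with probability $1-O(1/N)$. The constants, including $C>0$ and $N_0$, depend only on $(r,s,\beta,\gamma)$.*

*Proof.* We argue deterministically on the event of Lemma 5.3.

By (2.2), there are at most $r^s$ schedules of level at most $s$. So one of them, $\omega=(\omega_1,\dots,\omega_p)$ with $p\le s-1$, is shared by a set $G_0$ of at least $\gamma r^{-s}N$ components. For $k=1,\dots,p$, let $G_k$ consist of the $\lfloor|G_{k-1}|/2\rfloor$ members of $G_{k-1}$ whose $k$th calls come first.

Put $\gamma'=\gamma(3r)^{-s}$. For large $N$, all the sets $G_k$ and $G_{k-1}\setminus G_k$ have at least $\gamma'N$ elements. Define

$$\xi=2^{-r-1}\kappa\sqrt{\gamma'/N}.$$

Since $n\ge4(4s^2+5)$, we have $1/N\le\xi\le1/4$ for large $N$.

Let $\ell_k$ be the sequence (2.1) for $\omega$. We prove by induction on $k=1,\dots,p+1$ that

$$e_t\ge\xi^{\ell_k},\tag{5.6}$$

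where $t$ is the time of the $k$th call to any member of $G_k$ if $k\le p$, and $t=T+1$ if $k=p+1$. All these times are early.

Fix such $k$ and $t$. Let $G=G_{k-1}\setminus G_k$ if $k\le p$, and let $G=G_p$ otherwise. Every $i\in G$ was called at most $k-1$ times before $t$, so $G\subseteq\mathcal I_t$.

For $i\in G$, the time $\tau_j(i,t)$ is either $0$ or the time of the $k'$th call to $i$, where $k'<k$ and $\omega_{k'}\ge j$. In the second case, $k'\le\pi_j(k)$ and $i\in G_{k-1}\subseteq G_{k'}$. The induction hypothesis, or the bound $e_0\ge1$, therefore gives

$$e_{\tau_j(i,t)}\ge\xi^{\ell_{\pi_j(k)}}\qquad(i\in G,\ 1\le j\le r).$$

Suppose that (5.6) fails. Since $N^{-s}\le\xi^s\le\xi^{\ell_k}$ and $\ell_k\ge\ell_{\pi_j(k)}+1$, we get

$$\hat e_t<2\xi^{\ell_k}\le\tfrac12\xi^{\ell_{\pi_j(k)}}\quad\text{for all }j.$$

Keep only the terms $i\in G$ in (5.4). By (2.1),

$$\hat e_t\ge\kappa\sqrt{\gamma'/N}\;2^{-r}\,\xi^{\ell_k-1}=2\xi^{\ell_k},$$

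which is a contradiction. This proves (5.6).

The primal output is thus at distance at least $e_{T+1}\ge\xi^{\ell(\omega)}\ge\xi^s$ from $x^*$. By (5.3), $\|F(w)\|\ge\xi^s/3$, which is the stated bound.

With probability $1-O(1/N)$ over the tensors and the seed, this bound and the conclusions of Lemma 5.1 hold together. By Fubini's theorem, some admissible choice of the tensors has the same property over the seed alone. ∎

**Remark 5.5.** Near the solution, the components in (5.1) are polynomials whose Hessians have condition number at most $5/3$. Also, raising $r$ while giving the new orders zero budget leaves (2.3) unchanged. Hence bounds on any fixed number of further derivatives do not improve the exponent in Theorem 2.4.

## 6 Optimal Budgets

We first combine the two bounds.

*Proof of Theorem 2.4.* The upper bound is Theorem 4.4. For the lower bound, consider a run of an algorithm with budget $(\beta,h)$, and let $a$ be the fraction of components whose schedules have level at most $s$. Replace each of these schedules by $s$ ones, which has level $s+1$. The resulting distribution of schedules is feasible in the definition of $\beta_{s+1}(h)$, and its mean length is at most $\beta+sa$. Therefore

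$$a\ge\frac{\beta_{s+1}(h)-\beta}s>0.$$

Theorem 5.4 applies with this value of $\gamma$. Finally, $N^{-1/n}\ge1/\mathrm e$ when $n\ge\log N$. ∎

We now specialize to gradients and Hessians, so that $r=2$ and $h=h_2$ is a number. For integers $q\ge0$, define

$$p_s(q)=\min\Big\{\sum_{j=0}^q(k_j-1)-1\ :\ k_0,\dots,k_q\text{ positive integers},\ \ k_0k_1\cdots k_q\ge s+1\Big\}.$$

**Lemma 6.1.** *For $r=2$, the number $p_s(q)$ is the shortest length of a schedule of level at least $s$ with at most $q$ Hessian calls. Consequently, $h\mapsto\beta_s(h)$ is the lower convex envelope of the points $(q,p_s(q))$.*

*Proof.* With $a_k=\ell_k+1$, the recursion (2.1) becomes $a_k=a_{k-1}+a_{\pi_2(k)}$, where $a_0=1$ and $a_1=2$.

A schedule with exactly $q$ twos begins with $k_0-2$ ones. It continues with $q$ blocks, the $j$th of which is a two followed by $k_j-2$ ones. Here all $k_j\ge2$. The initial ones raise $a$ to $k_0$, and the $j$th block multiplies it by $k_j$. Hence

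$$\ell(\omega)+1=k_0k_1\cdots k_q,\qquad|\omega|=\sum_{j=0}^q(k_j-1)-1.$$

Factors equal to one change neither expression and account for schedules with fewer twos. The last statement follows from (2.3), because $p_s$ is nonincreasing. ∎

Table 1 lists the first thresholds. For example, with $\beta=2.75$ passes and $\log N\le n\le\exp(N^{1/5})$, the optimal residual is of order $N^{-3/2}$, $N^{-2}$, $N^{-5/2}$ and $N^{-7/2}$ for $h=0$, $1/2$, $1$ and $2$, respectively.

**Table 1.** The threshold $\beta_s(h)$ for accuracy $N^{-s/2}$ when $r=2$.

| | $s=2$ | $s=3$ | $s=4$ | $s=5$ | $s=6$ | $s=7$ | $s=8$ |
|---|---|---|---|---|---|---|---|
| $h=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| $h=1/2$ | 1 | 1.5 | 2.5 | 3 | 4 | 4.5 | 5 |
| $h=1$ | 1 | 1 | 2 | 2 | 3 | 3 | 3 |
| $h\ge2$ | 1 | 1 | 2 | 2 | 2 | 2 | 3 |

**Corollary 6.2.** *Let $s(\beta,h)$ be the integer in Theorem 2.4.*

*(i) If $h=0$ and $\beta$ is not an integer, then $s(\beta,h)=\lfloor\beta\rfloor+1$.*

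*(ii) If $h_j\ge\lfloor\beta\rfloor$ for all $j$ and $\beta$ is not an integer, then $s(\beta,h)=1+r+\dots+r^{\lfloor\beta\rfloor}$.*

*(iii) Let $r=2$, fix $h\ge0$, and put $q=\lfloor h\rfloor$. As $\beta\to\infty$ through values that are not thresholds,*

$$s(\beta,h)\sim\Big(\frac{\beta}{(q+1)(q+1-h)}\Big)^{q+1}.$$

*Proof.* Parts (i) and (ii) follow from (2.2) and its cases of equality.

For (iii), the inequality of arithmetic and geometric means, together with the choice $k_j=\lceil(s+1)^{1/(q'+1)}\rceil$, shows that $p_s(q')\sim(q'+1)s^{1/(q'+1)}$ for each fixed $q'$. Mixing schedules with $q$ and $q+1$ Hessian calls gives

$$\beta_s(h)\le(q+1-h)\,p_s(q)+(h-q)\,p_s(q+1).$$

For large $s$, we also have $p_s(q')\ge(q+1-q')p_s(q)$ for all $q'\ge0$. This is immediate for $q'\ge q$, and it follows from the asymptotics for $q'<q$. Averaging over $q'$ gives $\beta_s(h)\ge(q+1-h)p_s(q)$.

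Thus $\beta_s(h)\sim(q+1-h)(q+1)s^{1/(q+1)}$. Inverting this relation proves (iii). ∎

**Remark 6.3.** We return to the questions of Section 1. In each statement, $N\to\infty$ is taken first, with $\log N\le n\le\exp(N^{1/5})$.

- **Full Hessian samples.** The exponent grows superlinearly in the number of passes if and only if $h\ge1$. In this sense, one full pass of Hessians is necessary. It is also sufficient, so full Hessian samples are not needed at every iteration.
- **Matrix-free methods.** If every component Hessian-vector product is counted as a call, the optimal exponent is only linear in the work, by part (i). No choice of inner tolerances or of quasi-Newton memory changes this.
- **Partial Hessian samples.** For $h<1$, the asymptotic gain in the exponent is the factor $1/(1-h)$. Algorithm 1 obtains it by calling the components without Hessians more often than the others. By contrast, suppose that a method makes $p$ full gradient passes and $O(N)$ further calls of any order, which touch at most a fixed fraction $1-\gamma<1$ of the components. By Theorem 5.4, its worst-case residual is $\Omega(N^{-(p+1)/2})$, whether that fraction is 5% or 99%.

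## 7 Final Remarks

For smooth, regular and uniformly nondegenerate equality-constrained finite sums, we have determined the optimal accuracy exponent under separate budgets for each derivative order. The upper and lower bounds meet because the same product of distances appears twice: as the interpolation error of a polynomial model in Lemma 4.2, and as the unobserved part of a Gaussian tensor in Lemma 5.2.

The results have the following limits. They concern fixed budgets and large $N$, and we have not optimized the constants or the size of $N_0$. They count calls to the components, and not arithmetic, memory or constraint evaluations. On nonconvex problems, the method finds an approximate first-order stationary point, which need not be near a minimizer. The exact accuracy at the thresholds $\beta=\beta_s(h)$ remains open, as does the exact exponent in a fixed dimension.
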